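# Quasi-Optimal Error Estimates of Residual Minimization using Deep Neural Networks for Linear PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error estimates of Shin, Zhang and Karniadakis for discretized residual minimization require a compatibility assumption and contain an additive discretization error. We remove both for tanh networks of any depth with bounded hidden weights, arbitrary biases and an arbitrary output layer. For networks with $P$ parameters, $n$ neurons, $L$ hidden layers and weight bound $\omega$, a variational loss with $O(\eta^{-2}P(n^2+L\log\omega))$ random test functions suffices: with high probability, its minimizers minimize the continuous loss up to a factor $1+\eta$. Already $O(P)$ test functions give quasi-optimality, with an explicit constant that depends on the architecture. Collocation and deterministic test spaces also attain the factor $1+\eta$, but they can require a size exponential in the depth.

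## 1. Introduction

Neural network solvers for partial differential equations (PDEs) usually minimize a discretized norm of the residual. The residual is either sampled at points (Raissi et al., 2019) or integrated against finitely many test functions (Kharazmi et al., 2021). On a linear trial space, a stable discretization is *quasi-optimal*: its error is at most a constant times the best approximation error. For networks with trainable hidden layers, the available estimates are weaker.

Shin, Zhang and Karniadakis (2020), cited below as SZK, gave a general analysis of linear problems. Their estimate for the continuous loss $\mathcal J$ involves only the approximation error. Their estimates for the discretized losses involve more. With random points, a Rademacher complexity is added to the loss. With test functions, in hp-variational residual minimization (hp-VRM), a tolerance $\epsilon$ is added. Moreover, the feasible networks and the test functions are then defined through a compact set built from approximations of the unknown solution, and the number of test functions is not estimated. SZK observe that a Bernstein-type inequality would provide discrete norm relations instead, and that none is available for deep networks.

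The difficulty comes from cancellation. A norm relation must hold for the difference of any two networks, however small that difference is. Bounds on the parameters control absolute errors, but do not directly control errors relative to such a difference.

Our contributions are the following. *First*, we prove a Bernstein-type inequality for tanh networks of any depth, with no separation or nondegeneracy condition on the neurons (Theorem 3.3). *Second*, we show that the normalized differences of networks have metric entropy polynomial in the network size (Theorem 3.4). *Third*, we deduce our main result, Theorem 5.3. With

$$m\ \ge\ C\eta^{-2}\Big[P\big(n^2+L\log\omega+\log\kappa\big)+\log\frac2\delta\Big]$$

random test functions, drawn independently of the data, every minimizer $v$ of the hp-VRM loss over the network class $\mathfrak N$ satisfies

$$\mathcal J(v)\le(1+\eta)\inf_{\mathfrak N}\mathcal J$$

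with probability at least $1-\delta$. Here $C$ is absolute and $\kappa$ depends only on the continuous formulation. The continuous error estimate of SZK therefore holds for the discretized method, with the factor $\sqrt{1+\eta}$ and no additional term. *Fourth*, we prove the same inequality for collocation and for deterministic test spaces (Theorem 4.3 and Proposition 5.2). We also give an example in which these need order $2^L$ points or functions, while $O(L^3)$ random test functions suffice (Example 4.1).

### 1.1 Assumptions

SZK assume (a) stability, (b) existence of a solution, and (c) compatibility of the networks with the discretization. We keep (a) and (b), with residuals in Hilbert spaces, and we prove the required form of (c). The only constraint on the parameters is a bound on the hidden weights. The data and the residuals need not be bounded.

### 1.2 Limitations and remarks

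We treat the tanh activation, and hence the logistic one, with quadratic losses on bounded domains. SZK allow other activations and $L^p$ losses. As in their continuous hp-VRM, the integrals against test functions are exact. Our test functions are drawn from a space that may be exponentially large, so the polynomial bound concerns their number and not the cost of quadrature. We do not know whether the factor $n^2$ is needed. The optimization error appears in the estimates but is not analyzed.

Several works reduce the additive term for collocation. Localization gives fast rates (Lu et al., 2022; Xu et al., 2025), and the optimistic rates of Srebro et al. (2010) apply to general classes. In these bounds the sampling term remains when the approximation error vanishes. Liu et al. (2026) obtain a Bernstein inequality and optimal rates for shallow ReLU$^k$ networks with fixed, separated hidden parameters.

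For variational losses, Berrone et al. (2022) analyze a piecewise polynomial interpolant of the network. Rojas et al. (2024) assume a local Fortin operator and leave its construction open. Udomworarat et al. (2026) handle the untested part of the residual by adapting the test space. Random test functions were used for networks by Marcondes (2026), and for reduced bases by Balabanov and Nouy (2021). To our knowledge, quasi-optimality without an additive term has not been proved for deep networks with finitely many test functions chosen in advance.

The probabilistic step comes from compressed sensing. Bora et al. (2017) treat Lipschitz parametrized sets, with an additive error. Puy et al. (2017) compose a projection with a random matrix, as we do, under the *hypothesis* that the normalized differences have finite box dimension. Theorem 3.4 proves this hypothesis quantitatively. Grohs and Trödler (2026) study stable sampling of tanh networks through the rank of the realization map at regular parameters. Our estimates are uniform up to degenerate parameters.

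The analytic step uses the zero bound of Khovanskii (1991), which Karpinski and Macintyre (1997) applied to networks. Deriving growth estimates from zero counts is a classical idea; see Roytwarf and Yomdin (1997). The sign-change argument in Appendix A goes back to Gelfond and Robertson; see Nazarov et al. (2005). The use of singular weights in Lemma 3.5 follows the method of Hörmander and Bombieri, as in Demailly (1992).

## 2. Mathematical Setup and Preliminaries

### 2.1 The problem and norm relations

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. After an affine change of variables, $0\in\Omega\subset Q:=[-1,1]^d$. Let $X\subset V$ be Banach spaces and let $Y,Z$ be separable real Hilbert spaces. For linear operators $A:X\to Y$ and $B:X\to Z$, consider

$$Au=f,\qquad Bu=g,\qquad (f,g)\in Y\times Z .$$

The next two assumptions are in force throughout. Apart from the embeddings, they are those of SZK. Examples are given in Appendix B.

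**Assumption 2.1 (Existence).** There are $u^*\in V$ and $u_j\in X$ such that $u_j\to u^*$ in $V$, $Au_j\to f$ in $Y$ and $Bu_j\to g$ in $Z$.

**Assumption 2.2 (Norm relations).** There are $C_1,C_2>0$ such that

$$C_1\|v\|_V\le\|Av\|_Y+\|Bv\|_Z\le C_2\|v\|_X,\qquad v\in X .$$

Moreover, $V\hookrightarrow L^2(\Omega)$, and $C^k(\overline\Omega)\hookrightarrow X$ for some integer $k\ge0$.

Fix $\tau\ge1$ and put $Tv=(Av,\sqrt\tau Bv)\in Y\times Z$. The letters $c,C$ denote positive absolute constants. The letter $\kappa\ge2$ denotes a constant that depends only on $\Omega,k,\tau$, the spaces and the operators. These constants may change between occurrences. None depends on the networks or on $f,g$. Assumption 2.2 gives

$$\kappa^{-1}\|v\|_{L^2(\Omega)}\le\|Tv\|\le\kappa\|v\|_{C^k(\overline\Omega)}. \tag{2.1}$$

After complexification, (2.1) also holds for complex-valued $v$.

### 2.2 Feed-forward neural networks

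Fix a feed-forward architecture with $L\ge1$ hidden layers, $n$ hidden neurons in total, and $P$ weights and biases. Consecutive layers need not be fully connected. The networks are

$$t^0=x,\qquad t^l=\tanh(W_lt^{l-1}+b_l)\quad(1\le l\le L),\qquad v(x)=c_0+\sum_jc_jt^L_j .$$

For $\omega\ge1$, let $\mathfrak N$ consist of those networks for which every row of every $W_l$ has $\ell^1$ norm at most $\omega$. The biases and the output coefficients are arbitrary real numbers. Put

$$\mathfrak D=\mathfrak N-\mathfrak N,\qquad \Sigma=\{v/\|Tv\|:\ v\in\mathfrak D,\ v\ne0\}.$$

### 2.3 Loss functionals

1) (Continuous RM) The continuous loss and its infimum are

$$\mathcal J(v)=\|Av-f\|_Y^2+\tau\|Bv-g\|_Z^2,\qquad \mathcal J_*=\inf_{\mathfrak N}\mathcal J .$$

2) (Discrete RM) Let $Y=L^2(\mu_r)$ and $Z=L^2(\mu_b)$, for probability measures on $\Omega$ and $\partial\Omega$. For independent points $x_i^r\sim\mu_r$ and $x_i^b\sim\mu_b$, put

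$$\mathcal J^M(v)=\frac1{M_r}\sum_{i=1}^{M_r}(Av-f)(x_i^r)^2+\frac\tau{M_b}\sum_{i=1}^{M_b}(Bv-g)(x_i^b)^2 .$$

3) (hp-VRM) For test functions $\Phi_1,\dots,\Phi_m\in Y$, put

$$\mathcal J^\Phi(v)=\sum_{i=1}^m(Av-f,\Phi_i)_Y^2+\tau\|Bv-g\|_Z^2 .$$

If $\widetilde{\mathcal J}$ is the discretized loss in use, we call $\gamma(v)=\widetilde{\mathcal J}(v)-\inf_{\mathfrak N}\widetilde{\mathcal J}$ the optimization error. For $0<\eta\le1$, our aim is the inequality

$$\mathcal J(v)\le(1+\eta)\big(\mathcal J_*+\gamma(v)\big)\qquad\text{for all }v\in\mathfrak N. \tag{2.2}$$

It yields an error estimate by the argument of SZK. Applying Assumption 2.2 to $v-u_j$ and passing to the limit gives

$$\|v-u^*\|_V\le\sqrt2\,C_1^{-1}\mathcal J(v)^{1/2}. \tag{2.3}$$

If $u^*\in X$ and $(Au^*,Bu^*)=(f,g)$, then (2.2) and (2.3) imply

$$\|v-u^*\|_V\le\frac{\sqrt{2(1+\eta)}}{C_1}\Big(\sqrt\tau\,C_2\inf_{w\in\mathfrak N}\|w-u^*\|_X+\gamma(v)^{1/2}\Big). \tag{2.4}$$

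## 3. Norm Relations for Deep Networks

Every element of $\mathfrak D$ is realized by two copies of the architecture placed side by side. In this section we use that architecture. It has $2n$ hidden neurons, $P'\le2P$ parameters, and the same $L$ and $\omega$.

### 3.1 A Bernstein-type inequality

We replace the bias of hidden neuron $j$ by its value $y_j=t_j(0)\in(-1,1)$. For input nodes, put $t_i(x)=x_i$ and $y_i=0$. By the addition formula,

$$t_j=H(y_j,s_j),\qquad s_j=\sum_iW_{ji}(t_i-y_i),\qquad H(y,s)=\frac{(1+y)e^{s}-(1-y)e^{-s}}{(1+y)e^{s}+(1-y)e^{-s}} . \tag{3.1}$$

These formulas also define a network $v_\theta$ for complex inputs and complex parameters $\theta=(W,y,c)$, wherever the denominators are nonzero. Put

$$r=\tfrac12(60\omega)^{-L},\qquad \lambda(y)=\max\{1-|y|,\ e^{-4\omega}\}.$$

We call $v_\theta$ *admissible* if there are real weights $W^0$ with row norms at most $\omega$, and $y^0\in(-1,1)^{2n}$, such that

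$$\sum_i|W_{ji}-W^0_{ji}|\le r,\qquad |y_j-y_j^0|\le r\lambda(y^0_j)\qquad\text{for all }j .$$

The complex vector $c$ is unrestricted. All elements of $\mathfrak D$ are admissible.

**Lemma 3.1.** Let $v_\theta$ be admissible, let $x\in Q$, and let $z\in\mathbb C^d$ satisfy $|z-x|_\infty\le r$. Then no denominator in (3.1) vanishes at $z$, and $|\operatorname{Im}s_j(z)|\le1/20$ and $|t_j(z)|\le3/2$ for all hidden neurons.

*Proof.* Consider one neuron. Let $y^0\in(-1,1)$ and $s^0\in[-2\omega,2\omega]$. Suppose $|y-y^0|\le\delta\lambda(y^0)$ and $|s-s^0|\le\delta$, where $\delta\le1/20$. Write $U_\pm=(1\pm y)e^{\pm s}$, define $U^0_\pm>0$ likewise, and put $S=U_+^0+U_-^0$. We have

$$S\ge(1-|y^0|)e^{|s^0|},\qquad S\ge e^{-|s^0|}\ge e^{-4\omega}e^{|s^0|}.$$

Thus $\lambda(y^0)e^{|s^0|}\le S$, and

$$|U_+-U_+^0|+|U_--U_-^0|\le(e^\delta-1+2\delta e^\delta)S\le4\delta S .$$

Hence $U_++U_-\ne0$ and $|H(y,s)-H(y^0,s^0)|\le8\delta/(1-4\delta)\le10\delta$.

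Now compare the network at $(z,W,y)$ with the real network at $(x,W^0,y^0)$, for which $|s_j^0|\le2\omega$. We claim that the outputs of layer $l$ differ by at most $E_l=(60\omega)^lr$. This holds for $l=0$. If it holds for $l-1$, then in layer $l$

$$|s_j-s_j^0|\le(\omega+r)(E_{l-1}+r)+2r\le6\omega E_{l-1}=E_l/10\le1/20 .$$

The estimate for one neuron, with $\delta=E_l/10$, completes the induction and the proof. ∎

The next lemma says that finitely many Taylor coefficients control a network along a complex line, whatever cancellation occurs. Its proof is in Appendix A.

**Lemma 3.2.** There is an integer $1\le N\le2^{Cn^2}$, depending only on $n$, with the following property. Let $v$ be admissible, let $x\in Q$, and let $e\in\mathbb C^d$ with $|e|_\infty\le r$. Then $\varphi(\zeta)=v(x+\zeta e)=\sum_j\varphi_j\zeta^j$ satisfies

$$\max_{|\zeta|\le1/2}|\varphi(\zeta)|\le11\cdot4^N\max_{0\le j\le N}|\varphi_j|, \tag{3.2}$$

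$$|\varphi^{(j)}(0)|\le2\big(48(8N+j)^2\big)^j\max_{0\le\zeta\le1/24}|\varphi(\zeta)|,\qquad j\ge1. \tag{3.3}$$

Set $\Lambda=N^2/r$. Since $L\le n$,

$$\log\Lambda\le C(n^2+L\log\omega). \tag{3.4}$$

**Theorem 3.3 (Bernstein-type inequality).** For every admissible network $v$, and in particular for every $v\in\mathfrak D$,

$$\|v\|_{W^{j,\infty}(\Omega)}\le\kappa_j\Lambda^j\|v\|_{L^\infty(\Omega)}\quad(j\ge1),\qquad \|v\|_{L^\infty(\Omega)}\le\kappa\Lambda^{d/2}\|v\|_{L^2(\Omega)} .$$

Here $\kappa_j$ depends only on $j$ and $\Omega$.

*Proof.* By the cone condition, for each $x\in\Omega$ there is a finite convex cone $\mathcal C_x$ with vertex $0$ and $x+\mathcal C_x\subset\Omega$. These cones are congruent and may be taken inside the unit ball. Applying (3.3) in the direction $re$ gives

$$|(e\cdot\nabla)^jv(x)|\le2\big(48(8N+j)^2/r\big)^j\|v\|_{L^\infty(\Omega)},\qquad e\in\mathcal C_x .$$

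As a function of $e$, the derivative $(e\cdot\nabla)^jv(x)$ is a polynomial of degree $j$ with coefficients $\frac{j!}{\alpha!}\partial^\alpha v(x)$. The cone contains a ball of fixed radius, so these coefficients are at most $\kappa^j$ times the supremum over the cone. Therefore

$$\|\partial^\alpha v\|_{L^\infty(\Omega)}\le\big(\kappa(N+|\alpha|)^2/r\big)^{|\alpha|}\|v\|_{L^\infty(\Omega)}, \tag{3.5}$$

which proves the first assertion.

Choose $x\in\Omega$ with $|v(x)|\ge\frac34\|v\|_{L^\infty(\Omega)}$. By (3.5) with $|\alpha|=1$, we have $|v|\ge\frac12\|v\|_{L^\infty(\Omega)}$ on $x+(\kappa\Lambda)^{-1}\mathcal C_x$. Integration over this set proves the second assertion. ∎

### 3.2 Covering numbers of normalized differences

Theorem 3.3 and (2.1) show that $T\Sigma$ is precompact. The entropy bound obtained from smoothness alone is a power of $\Lambda$. We need a bound that is logarithmic in $\Lambda$.

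**Theorem 3.4 (Entropy of normalized differences).** There is an absolute constant $C_3\ge1$ such that, for $0<\varepsilon\le2$, the set $T\Sigma$ can be covered by at most $e^{\mathcal H(\varepsilon)}$ balls of radius $\varepsilon$, where

$$\mathcal H(\varepsilon)=C_3P\log(\kappa\Lambda/\varepsilon).$$

A grid in parameter space does not give such a cover, because normalization is singular wherever the two networks coincide. The following lemma handles these singularities by comparison with a polynomial map.

**Lemma 3.5.** Let $F$ be a holomorphic map from the Euclidean ball $\{|\xi|<5\}\subset\mathbb C^p$ to a complex Hilbert space. Let $K\ge1$, and let $a$ be a finite vector of polynomials of degree at most $K$ such that

$$e^{-K}|a(\xi)|\le\|F(\xi)\|\le e^K|a(\xi)|,\qquad|\xi|<5 .$$

Let $\xi_1,\dots,\xi_J$ lie in the closed unit ball, with $F(\xi_i)\neq0$. Suppose that the vectors $F_i=F(\xi_i)/\|F(\xi_i)\|$ satisfy $|(F_i,F_j)|\le1-\varepsilon^2/2$ for $i\ne j$, where $0<\varepsilon\le1$. Then

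$$J\le(300p^2K/\varepsilon^2)^{2p}.$$

*Proof.* We show that polynomials of controlled degree interpolate arbitrary values at the points $\xi_i$.

*Step 1: a function with isolated logarithmic poles.* Put $\nu=\lceil2\varepsilon^{-2}\log(2J)\rceil$ and $e_i=F_i^{\otimes\nu}$. The off-diagonal entries of the Gram matrix of the $e_i$ have modulus at most $1/(2J)$, so its spectrum lies in $[\frac12,\frac32]$. Decompose

$$F(\xi)^{\otimes\nu}=R(\xi)+\sum_iG_i(\xi)e_i,\qquad R(\xi)\perp e_1,\dots,e_J .$$

The maps $R$ and $G_i$ are holomorphic, and

$$\|R\|^2+\tfrac12\sum_i|G_i|^2\le\|F\|^{2\nu}\le\|R\|^2+\tfrac32\sum_i|G_i|^2. \tag{3.6}$$

Define

$$\psi_1(\xi)=\tfrac12\log\Big(\|R(\xi)\|^2+\sum_i|G_i(\xi)|^2|\xi-\xi_i|^2\Big).$$

This is the logarithm of the norm of a holomorphic map, so it is plurisubharmonic. At $\xi_j$ we have $R=0$, $G_i=0$ for $i\ne j$, and $G_j\ne0$. Hence

$$\psi_1(\xi)=\log|\xi-\xi_j|+O(1)\qquad\text{near }\xi_j. \tag{3.7}$$

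No bound on this neighborhood or on the $O(1)$ term will be needed.

*Step 2: extension to $\mathbb C^p$.* If $2\le|\xi|\le4$, then $1\le|\xi-\xi_i|\le5$. By (3.6), $\frac23\|F\|^{2\nu}\le e^{2\psi_1}\le50\|F\|^{2\nu}$ there, and so

$$\nu\log|a|-3\nu K\le\psi_1\le\nu\log|a|+3\nu K .$$

Put $\psi_2=\nu\log|a|+21\nu K\log(|\xi|/3)$. Then $\psi_2\le\psi_1$ for $2\le|\xi|\le\frac52$, and $\psi_2\ge\psi_1$ for $\frac72\le|\xi|\le4$. Thus the formulas

$$\Psi=\psi_1\ \ (|\xi|<\tfrac52),\qquad\Psi=\max(\psi_1,\psi_2)\ \ (2<|\xi|<4),\qquad\Psi=\psi_2\ \ (|\xi|>\tfrac72)$$

agree on overlaps and define a plurisubharmonic function on $\mathbb C^p$. It satisfies (3.7), and $\Psi\le22\nu K\log(1+|\xi|)+O(1)$.

*Step 3: interpolation.* We use Theorem 4.4.2 of Hörmander (1990). It states that if $\phi$ is plurisubharmonic on $\mathbb C^p$ and $\beta$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\phi}<\infty$, then $\bar\partial u=\beta$ has a solution with

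$$\int|u|^2e^{-\phi}(1+|\xi|^2)^{-2}\le\int|\beta|^2e^{-\phi}.$$

Take $\phi=2p\Psi$ and $\beta=\bar\partial\chi_i$. Here $\chi_i$ is a smooth cutoff equal to one near $\xi_i$, supported in a small ball on which (3.7) holds and which contains no other $\xi_j$. The right side is finite.

The function $q_i=\chi_i-u$ is entire, so $u$ is continuous. By (3.7), $e^{-\phi}$ is not integrable near any $\xi_j$. Hence $u(\xi_j)=0$ and $q_i(\xi_j)=\delta_{ij}$. The growth bound on $\Psi$ gives

$$\int|q_i|^2(1+|\xi|^2)^{-22p\nu K-2}<\infty,$$

so $q_i$ is a polynomial of degree at most $22p\nu K+1$.

The $q_i$ are linearly independent, and therefore $J\le(24p\nu K)^p$. Finally,

$$\nu\le4\varepsilon^{-2}\log(2J)\le12p\,\varepsilon^{-2}J^{1/(2p)}.$$

Together these give $J^{1/(2p)}\le288p^2K/\varepsilon^2$. ∎

*Proof of Theorem 3.4.* We may assume $\varepsilon\le1$.

*Step 1: charts.* By homogeneity it suffices to consider real parameters with $|c|_\infty\le1$. Around such a parameter $\theta^0$, introduce coordinates $\xi\in\mathbb C^{P'}$ by

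$$\theta(\xi)=\theta^0+\frac r{5P'}\Big(\xi_W,\ \big(\lambda(y_j^0)\xi_{y_j}\big)_j,\ \xi_c\Big).$$

The network $v_{\theta(\xi)}$ is admissible for $|\xi|<5$.

The interval $(-1,1)$ splits dyadically into $O(\omega)$ intervals, on each of which $\lambda$ varies by at most a factor two and is at least the length of the interval. Each weight lies in $[-\omega,\omega]$. Since the unit ball contains the cube $|\xi|_\infty\le P'^{-1/2}$, the real parameter set is covered by the images of $\{|\xi|\le1\}$ under at most

$$(C\omega P'^{3/2}/r)^{P'} \tag{3.8}$$

charts. In one chart, put

$$F(\xi)=Tv_{\theta(\xi)},\qquad a(\xi)=\big(\partial_x^\alpha v_{\theta(\xi)}(0)\big)_{|\alpha|\le N}.$$

By Lemma 3.1, the network is bounded and jointly holomorphic in $\xi$ and in inputs within distance $r$ of $Q$. By Cauchy's estimates and (2.1), $F$ is holomorphic.

*Step 2: $a$ is polynomial.* Since $\partial_sH=1-H^2$,

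$$\nabla t_j=(1-t_j^2)\sum_iW_{ji}\nabla t_i .$$

Thus the first derivatives of the hidden outputs are polynomials of degree at most $3L$ in the weights and the hidden outputs. By induction, $\partial^\alpha v$ is a polynomial of degree at most $2+3L|\alpha|$ in these variables and $c$. At $x=0$ the hidden outputs are the parameters $y_j$. Hence $a$ is polynomial in $\xi$, of degree at most $2+3LN\le C\Lambda$.

*Step 3: comparison of $F$ and $a$.* Write $v=v_{\theta(\xi)}$. By (3.5), Theorem 3.3 and (2.1),

$$|a|\le(N+1)^d(\kappa\Lambda)^{N+d/2}\|F\|\le e^{\kappa\Lambda}\|F\|,$$

where we used $N\le\Lambda^{1/2}$.

For the converse, let $\mathcal M(x,\varrho)$ be the maximum of $|v|$ on the complex polydisc with center $x$ and radius $\varrho$. By (3.2),

$$\mathcal M(0,r/2)\le11\cdot4^Ne^d|a|.$$

At any $x\in Q$, Cauchy's estimate gives $|\varphi_j|\le4^j\mathcal M(x,r/4)$ in (3.2). Hence, for $x,x'\in Q$ with $|x-x'|_\infty\le r/4$,

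$$\mathcal M(x,r/2)\le11\cdot16^N\mathcal M(x,r/4)\le11\cdot16^N\mathcal M(x',r/2).$$

Every point of $Q$ is reached from $0$ in $\lceil4/r\rceil$ such steps. Cauchy's estimates and (2.1) now give $\|F\|\le e^{\kappa N/r}|a|\le e^{\kappa\Lambda}|a|$.

*Step 4: counting.* Lemma 3.5 applies with $p=P'$ and $K=\kappa\Lambda$. Real unit vectors with $\|F_i\pm F_j\|\ge\varepsilon$ for both signs satisfy its separation condition. A maximal family of this kind, together with its negatives, is an $\varepsilon$-net for the part of $T\Sigma$ that comes from the chart. Multiply its cardinality by (3.8), and use $\omega\le1/r\le\Lambda$ and $P\le\kappa\Lambda$. This gives the stated bound. ∎

## 4. The effect of discretizing the loss

We first show that an estimate without an additive term is expensive for the usual discretizations.

**Example 4.1 (Exponential lower bounds).** Let $\Omega=(-1,1)$, $Au=u'$, $Bu=u(-1)$, $X=V=H^1(\Omega)$, $Y=L^2(dx/2)$ and $Z=\mathbb R$. Take $L$ fully connected hidden layers of width $7$, and $\omega=1$. Then $n=7L$ and $P\le56L$. Put $q=2^L$.

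We use the standard difference quotients for tanh networks (De Ryck et al., 2021). If $z$ is any affine function of the outputs of one layer, then, in $C^1$ as $\epsilon\to0$,

$$\frac{\tanh(\epsilon z)}\epsilon\to z,\qquad\frac{\tanh(1+\epsilon z)+\tanh(1-\epsilon z)-2\tanh1}{\epsilon^2\tanh''(1)}\to z^2 .$$

For small $\epsilon$, the new neurons satisfy the weight bound. Seven neurons can thus carry one function and form three squares.

The Chebyshev polynomials satisfy $\mathsf T_{2j}=2\mathsf T_j^2-1$ and $\mathsf T_{2j+1}=2\mathsf T_j\mathsf T_{j+1}-\mathsf T_1$. One layer therefore passes, to any accuracy, from $(\mathsf T_1,\mathsf T_j,\mathsf T_{j+1})$ to the same triple with $j$ replaced by $2j$ or $2j+1$. It follows that the $C^1$ closure of $\mathfrak N$ contains all multiples of

$$\mathsf T_j(x/2)-\mathsf T_j(-1/2),\qquad1\le j\le q.$$

By repeated squaring, it also contains $(1+x)^q$.

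(i) *Deterministic test functions.* Put $z_j=j^{-1}\frac d{dx}\mathsf T_j(x/2)$. With $x=2\cos\vartheta$, we have $z_j=\sin(j\vartheta)/(2\sin\vartheta)$ for $\vartheta\in[\pi/3,2\pi/3]$. Hence $\|z_j\|_Y^2\ge c$, and $\sum_j(z_j,\phi)_Y^2\le C\|\phi\|_Y^2$ for all $\phi\in Y$.

Let $\Pi$ be the orthogonal projection onto the span of any $m$ test functions. Then $\sum_j\|\Pi z_j\|^2\le Cm$, so $\|\Pi z_j\|^2\le Cm/q$ for some $j\le q$. For $f=(I-\Pi)z_j$ and $g=0$, the zero network minimizes $\mathcal J^\Phi$. However,

$$\mathcal J(0)\ge c-Cm/q,\qquad\mathcal J_*\le Cm/q .$$

If $\mathcal J(v)\le C_*\mathcal J_*$ is to hold for all data and all minimizers, we must have $m\ge c2^L/(1+C_*)$. This adapts the argument of Cohen et al. (2009) on instance optimality in $\ell^2$.

(ii) *Random collocation points.* Let $u=(1+x)^q$, $E=(1-1/M_r,1)$, $f=u'\mathbf 1_E$ and $g=0$. With probability at least $1/2$, no point lies in $E$, and the zero network then minimizes $\mathcal J^M$. The fraction of $\|u'\|_Y^2$ outside $E$ is $(1-\frac1{2M_r})^{2q-1}\le e^{-q/(2M_r)}$. Consequently $\mathcal J(0)>0$ and

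$$\mathcal J(0)\ge\big(e^{q/(2M_r)}-1\big)\mathcal J_* .$$

A quasi-optimality constant independent of $L$, with probability above $1/2$, thus requires $M_r$ to be at least of order $2^L$.

We turn to the positive results. Put $s=k+d$, so that $H^s(\Omega)\hookrightarrow C^k(\overline\Omega)$. Along a minimizing sequence for $\mathcal J$ in $\mathfrak N\subset\mathfrak D$, the norms $\|Tv\|$ are bounded. By (2.1) and Theorem 3.3, the sequence is bounded in $H^{s+1}(\Omega)$. A subsequence converges in $H^s(\Omega)$ to a function $w$. We fix this $w$, which does not depend on the discretization, and write

$$\rho=(\rho_1,\rho_2)=Tw-(f,\sqrt\tau g),\qquad\|\rho\|^2=\mathcal J(w)=\mathcal J_* .$$

Each discretized loss is continuous on $H^s(\Omega)$. It has the form

$$\widetilde{\mathcal J}(v)=\big[T(v-w)+\rho,\ T(v-w)+\rho\big],$$

where $[\cdot,\cdot]$ is the corresponding discretized inner product.

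**Lemma 4.2.** Let $0<\eta\le1$ and $\sigma=\eta/20$. Suppose that

$$\big|[Tu,Tu]-1\big|\le\sigma,\qquad\big|[Tu,\rho]-(Tu,\rho)\big|\le\sigma\|\rho\|\qquad\text{for all }u\in\Sigma. \tag{4.1}$$

Then

$$\big|\widetilde{\mathcal J}(v)-\widetilde{\mathcal J}(w)-\mathcal J(v)+\mathcal J_*\big|\le8\sigma\mathcal J(v),\qquad v\in\mathfrak N, \tag{4.2}$$

and (2.2) holds.

*Proof.* The function $u=v-w$ is an $H^s$ limit of elements of $\mathfrak D$. Expand both losses around $w$. By homogeneity and continuity, (4.1) bounds the left side of (4.2) by $\sigma(\|Tu\|^2+2\|Tu\|\|\rho\|)$. Since $\|\rho\|\le\mathcal J(v)^{1/2}$ and $\|Tu\|\le2\mathcal J(v)^{1/2}$, (4.2) follows.

By continuity, $\widetilde{\mathcal J}(w)\ge\inf_{\mathfrak N}\widetilde{\mathcal J}$. Hence $(1-8\sigma)\mathcal J(v)\le\mathcal J_*+\gamma(v)$. Finally, $(1-8\sigma)^{-1}\le1+\eta$. ∎

**Theorem 4.3 (Error estimates for discrete RM).** In the setting of discrete RM, let $A$ and $B$ be differential operators of order at most $k$ with bounded measurable coefficients. Let $f\in L^2(\mu_r)$, $g\in L^2(\mu_b)$ and $0<\eta,\delta\le1$. If

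$$M_r,\ M_b\ \ge\ \kappa\Lambda^{4k+6d}\eta^{-2}\delta^{-1},$$

then (2.2) holds for $\mathcal J^M$ with probability at least $1-\delta$.

*Proof.* By Theorem 3.3 and (2.1), $\|u\|_{H^s}\le K:=\kappa\Lambda^{k+3d/2}$ on $\Sigma$. Write $Au(x)=(u,\ell_x)_{H^s}$, where $\|\ell_x\|_{H^s}\le\kappa$. Let $\mathcal E$ denote the empirical mean over the interior points minus the expectation. For all $u\in\Sigma$,

$$|\mathcal E(Au)^2|\le K^2\|\mathcal E(\ell\otimes\ell)\|,\qquad|\mathcal E(\rho_1Au)|\le K\|\mathcal E(\rho_1\ell)\| .$$

The norms on the right are Hilbert norms of averages of independent centered vectors. Their mean squares are at most $\kappa^4/M_r$ and $\kappa^2\|\rho_1\|^2/M_r$, respectively. The boundary terms are treated in the same way. Chebyshev's inequality gives (4.1) with probability at least $1-\delta$, and Lemma 4.2 applies. ∎

## 5. hp-Variational Residual Minimization

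### 5.1 Choice of test functions

**Definition 5.1.** Let $Y_h\subset Y$ be a finite-dimensional subspace, with orthogonal projection $\Pi$. We call $Y_h$ *$\sigma$-resolving* if $\|(I-\Pi)Au\|_Y\le\sigma$ for all $u\in\Sigma$.

This property does not involve $f$, $g$ or $u^*$. It is always achieved by refinement.

**Proposition 5.2.**

(i) Suppose that the projections onto a sequence of finite-dimensional spaces converge strongly to the identity. For every $\sigma>0$, all but finitely many of these spaces are $\sigma$-resolving.

(ii) Let $Y=L^2(\Omega)$, and let $A$ be a differential operator of order at most $k$ with Lipschitz coefficients. If $Y_h$ contains the piecewise constants on cells of diameter at most $h=\sigma/(\kappa\Lambda^{k+1+d/2})$, then $Y_h$ is $\sigma$-resolving.

(iii) If the $\Phi_i$ form an orthonormal basis of an $(\eta/20)$-resolving space, then (2.2) holds for $\mathcal J^\Phi$ and all data.

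*Proof.* The set $A\Sigma$ is totally bounded by Theorem 3.4. Strong convergence of orthogonal projections is uniform on such sets, which proves (i).

For (ii), Theorem 3.3 and (2.1) give, for $u\in\Sigma$,

$$\|(I-\Pi)Au\|_Y\le\kappa h\|u\|_{W^{k+1,\infty}}\le\kappa h\Lambda^{k+1+d/2}.$$

For (iii), the two differences in (4.1) equal $-\|(I-\Pi)Au\|_Y^2$ and $-((I-\Pi)Au,\rho_1)_Y$, so Lemma 4.2 applies. ∎

By Example 4.1, the basis in (iii) may have to be exponentially large. We replace it by a few random combinations. Let $\{\phi_l\}$ be an orthonormal basis of $Y_h$, for instance an hp basis, and put

$$\Phi_i=\frac1{\sqrt m}\sum_lG_{il}\phi_l,\qquad1\le i\le m, \tag{5.1}$$

where the $G_{il}$ are independent standard Gaussian variables.

### 5.2 Error estimates

**Theorem 5.3 (Error estimates for hp-VRM).** Let Assumptions 2.1 and 2.2 hold for the given data $(f,g)$, and let $0<\eta,\delta\le1$. Let $Y_h$ be any $(\eta/40)$-resolving space, and draw the test functions by (5.1).

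(a) (*A priori estimate*) Suppose that

$$m\ge C\eta^{-2}\Big[P\big(n^2+L\log\omega+\log\kappa\big)+\log\frac2\delta\Big]. \tag{5.2}$$

Then, with probability at least $1-\delta$, all $v\in\mathfrak N$ satisfy

$$\tfrac12C_1^2\|v-u^*\|_V^2\le\mathcal J(v)\le(1+\eta)\big(\mathcal J_*+\gamma(v)\big).$$

In particular, (2.4) holds when $u^*\in X$ solves the equations.

(b) (*A posteriori estimate*) Suppose also that $\|(I-\Pi)\rho_1\|_Y^2\le\eta\mathcal J_*/40$. For fixed data this holds after sufficient refinement of $Y_h$, with no increase in $m$. Then, on the same event,

$$|\mathcal J^\Phi(v)-\mathcal J(v)|\le\tfrac\eta2\mathcal J(v),\qquad\|v-u^*\|_V\le C_1^{-1}\sqrt{2(1+\eta)\mathcal J^\Phi(v)},\qquad v\in\mathfrak N .$$

(c) (*Linearly many test functions*) If (5.2) is replaced by $m\ge CP$, then, with probability at least $1-4e^{-m}$,

$$\mathcal J(v)\le C(\kappa\Lambda)^{CP/m}\big(\mathcal J_*+\gamma(v)\big),\qquad v\in\mathfrak N .$$

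*Proof.* Put $Sz=((z,\Phi_i)_Y)_{i\le m}$. In the basis $\{\phi_l\}$, we have $S=m^{-1/2}G\Pi$.

We use the matrix deviation inequality (Liaw et al., 2017; Vershynin, 2018, Section 9.1). For a bounded subset $\mathcal K$ of Euclidean space and $t\ge0$, it states that, with probability at least $1-2e^{-t}$,

$$\sup_{z\in\mathcal K}\big||Gz|-\sqrt m|z|\big|\le C\Big(\mathbb E\sup_{z\in\mathcal K}|\mathbf g\cdot z|+\sqrt t\sup_{z\in\mathcal K}|z|\Big),$$

where $\mathbf g$ is a standard Gaussian vector.

Suppose that $\mathcal K\subset Y$ lies in the ball of radius $\varrho\le2$ about zero, and that its covering numbers at scales $\varepsilon\le\varrho$ are at most $8e^{2\mathcal H(\varepsilon/2)}$. Dudley's entropy integral bounds the expectation for $\Pi\mathcal K$ by $C\varrho\sqrt{\mathcal H(\varrho)}$. Thus, with probability at least $1-2e^{-t}$,

$$\sup_{z\in\mathcal K}\big||Sz|-\|\Pi z\|\big|\le C\varrho\sqrt{\frac{\mathcal H(\varrho)+t}m}. \tag{5.3}$$

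(a) Let $\mathcal K_0=A\Sigma\cup\{\rho_1/\|\rho\|\}$, omitting the last element if $\rho=0$. This set lies in the unit ball. By Theorem 3.4, (5.3) applies to $(\mathcal K_0+\mathcal K_0)\cup(\mathcal K_0-\mathcal K_0)$ with $\varrho=2$. Take $t=\log(2/\delta)$. By (3.4), (5.2) and polarization, with probability at least $1-\delta$,

$$|Sz\cdot Sz'-(\Pi z,\Pi z')_Y|\le\eta/40,\qquad z,z'\in\mathcal K_0. \tag{5.4}$$

For $z\in A\Sigma$ and $z'\in\mathcal K_0$, the resolving property gives

$$|(\Pi z,\Pi z')_Y-(z,z')_Y|\le\eta/40.$$

The boundary term is exact, so (4.1) holds. Lemma 4.2 and (2.3) prove (a).

(b) By (5.4) and the extra hypothesis, $|\mathcal J^\Phi(w)-\mathcal J_*|\le\eta\mathcal J_*/20$. Adding this to (4.2) gives $|\mathcal J^\Phi(v)-\mathcal J(v)|\le\frac{9\eta}{20}\mathcal J(v)$. The second inequality follows from (2.3).

(c) Let $m\ge4C_3P$, and put

$$b=(\kappa\Lambda)^{C_3P/m},\qquad\varepsilon=(C_4b)^{-4},$$

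where $C_4\ge9$ is a large absolute constant. Let

$$\mathcal K_1=\{\Pi Au:\ u\in\Sigma,\ \|Au\|_Y\ge1/2\}.$$

Its elements have norm at least $1/4$. It contains an $\varepsilon$-net with at most $e^{\mathcal H(\varepsilon/2)}\le b^m(2/\varepsilon)^{m/4}$ points.

For fixed nonzero $z\in Y_h$, the variable $m|Sz|^2/\|z\|^2$ is chi-squared with $m$ degrees of freedom. Hence

$$\mathbb P\big(|Sz|\le\sqrt\varepsilon\|z\|\big)\le(2\sqrt\varepsilon)^m.$$

Outside an event of probability $(3b\varepsilon^{1/4})^m\le e^{-m}$, all net points therefore satisfy $|Sz|\ge\sqrt\varepsilon/4$.

Next apply (5.3), with $t=m$ and $\varrho=\varepsilon$, to the elements of $\mathcal K_1-\mathcal K_1$ of norm at most $\varepsilon$. We have $\mathcal H(\varepsilon)\le m\log(1/\varepsilon)$. With probability at least $1-2e^{-m}$, all these elements thus satisfy

$$|Sz|\le C\varepsilon\sqrt{\log(1/\varepsilon)}\le\sqrt\varepsilon/8,$$

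provided $C_4$ is large. It follows that $|Sz|\ge\sqrt\varepsilon/8$ on $\mathcal K_1$. If instead $u\in\Sigma$ and $\|Au\|_Y<1/2$, then $\tau\|Bu\|_Z^2\ge3/4$. We obtain the discrete norm relation

$$|SAu|^2+\tau\|Bu\|_Z^2\ge\frac\varepsilon{64}\|Tu\|^2,\qquad u\in\mathfrak D. \tag{5.5}$$

Finally, $\mathbb P(\chi_m^2>5m)\le e^{-m}$. Outside one more event of probability $e^{-m}$, we have $\mathcal J^\Phi(w)\le5\mathcal J_*$. By continuity, (5.5) applies to $v-w$. The triangle inequality gives

$$\frac{\sqrt\varepsilon}8\|T(v-w)\|\le\mathcal J^\Phi(v)^{1/2}+\mathcal J^\Phi(w)^{1/2}\le2\big(5\mathcal J_*+\gamma(v)\big)^{1/2}.$$

Hence $\mathcal J(v)\le2\|T(v-w)\|^2+2\mathcal J_*\le Cb^4(\mathcal J_*+\gamma(v))$. ∎

The convergence theorem of SZK for hp-VRM is an iterated limit over feasible sets that depend on the solution. Theorem 5.3 gives a single limit, with no such dependence.

**Theorem 5.4 (Convergence of hp-VRM).** Let $\mathfrak N_j$ be network classes as in Section 2.2, with $\operatorname{dist}_X(u,\mathfrak N_j)\to0$ for every $u\in X$. For each $j$, choose test functions as in Theorem 5.3(a), with $\eta=1$ and $\delta=j^{-2}$. Almost surely, every sequence $v_j\in\mathfrak N_j$ whose optimization errors tend to zero converges to $u^*$ in $V$.

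*Proof.* Assumptions 2.1 and 2.2 and the approximation hypothesis give $\inf_{\mathfrak N_j}\mathcal J\to0$. By the Borel–Cantelli lemma, the estimate of Theorem 5.3(a) almost surely holds for all large $j$. ∎

**Remark 5.5 (Boundary residuals).** The boundary term can be tested as well. Apply Theorem 5.3 with $T$ in place of $A$, with $Y\times Z$ in place of $Y$, and with no boundary operator. The whole loss is then a sum of $m$ squares. In this case (5.5) makes $v\mapsto STv$ injective on $\mathfrak N$. If the parameters are identifiable on some open set, invariance of domain forces $m\ge P$. The order $P$ is therefore optimal for (5.5).

**Remark 5.6 (The hypotheses on the networks).** Consider the problem of Example 4.1. The functions $u=\tanh(\beta x)+\tanh\beta$ satisfy $Bu=0$, and $u'/\|u'\|_Y$ tends weakly to zero as $\beta\to\infty$. The same holds for the ReLU neurons $u=(x-\beta)_+$ as $\beta\uparrow1$. Thus no finite family of test functions gives a relation of the form (5.5) if the hidden weights are unbounded, or if tanh is replaced by ReLU.

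## 6. Conclusion and Discussions

For deep tanh networks with bounded hidden weights, the compatibility needed in the framework of SZK follows from the stability of the equation. The discretized methods satisfy the continuous error estimate up to a factor arbitrarily close to one. The sizes they require differ greatly. In Example 4.1, collocation and deterministic testing need order $2^L$ terms, while (5.2) asks for $O(L^3)$ random test functions.

Two questions remain. The factor $n^2$ in (5.2) comes only from the zero count in Lemma 3.2, and a better count would reduce it directly. It would also be useful to find test functions with the same guarantee whose integrals are cheap to evaluate.

## Appendix A. Proof of Lemma 3.2

We use the following special case of the theorem in Section 1.4 of Khovanskii (1991). Consider $p$ equations in $p$ real unknowns. Suppose that each equation is a polynomial of degree at most three in the unknowns, the exponentials of $l$ fixed linear forms, and the sines and cosines of $l$ further linear forms. In the region where the latter forms have modulus less than $\pi/2$, the system has at most

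$$3^p(3p+l+1)^{2l}\,2^{2l^2}$$

nondegenerate solutions. Let $N$ be this number for $l=2n$ and $p=4l+2$. Then $N\le2^{Cn^2}$.

*Step 1: zeros on the circle.* By Lemma 3.1, $\varphi$ is holomorphic near the closed unit disc. Let $\beta\in\mathbb R$ be a regular value of $\vartheta\mapsto\operatorname{Re}\varphi(e^{i\vartheta})$, and put

$$\psi(\vartheta)=\operatorname{Re}\varphi(e^{i\vartheta})-\beta.$$

Take the real and imaginary parts of $\zeta$ and of the hidden variables $s_j,t_j$ as unknowns. With $t_i=x_i+\zeta e_i$ at the input nodes, consider

$$s_j=\sum_iW_{ji}(t_i-y_i),\qquad t_j\big((1+y_j)e^{2s_j}+1-y_j\big)=(1+y_j)e^{2s_j}-(1-y_j),$$

$$|\zeta|^2=1,\qquad\operatorname{Re}\Big(c_0+\sum_jc_jt^L_j\Big)=\beta .$$

These are $4l+2$ real equations of the stated type. The linear forms are $2\operatorname{Re}s_j$ and $2\operatorname{Im}s_j$. Each zero of $\psi$ gives a solution, and $|2\operatorname{Im}s_j|\le1/10$ there.

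When the neurons are ordered by layer, the complex Jacobian of the first line with respect to $(s,t)$ is triangular. Its diagonal entries are nonzero by Lemma 3.1. Eliminating $(s,t)$ shows that the solution is nondegenerate, because $\psi'\ne0$ at the zero. Thus $\psi$ has at most $N$ zeros on the circle. They are simple, so their number is even. Denote them by $\vartheta_1,\dots,\vartheta_{2q}$.

*Step 2: proof of (3.2).* Put $\mu=\max_{j\le N}|\varphi_j|$ and $\mu'=\mu+|\beta|$. The Fourier coefficients of $\psi$ satisfy $\widehat\psi(j)=\varphi_j/2$ for $j\ge1$, and $|\widehat\psi(j)|\le\mu'$ for $|j|\le N$. Let

$$R(\zeta)=\prod_{j=1}^{2q}(\zeta-e^{i\vartheta_j})=\sum_jR_j\zeta^j,\qquad\text{so that}\quad\sum_j|R_j|\le2^N .$$

Up to a constant of modulus one, $e^{-iq\vartheta}R(e^{i\vartheta})$ is real and changes sign exactly where $\psi$ does. Hence

$$\frac1{2\pi}\int_0^{2\pi}|\psi(\vartheta)R(e^{i\vartheta})|\,d\vartheta=\Big|\sum_jR_j\widehat\psi(q-j)\Big|\le2^N\mu' .$$

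Every Fourier coefficient of $\psi R$ is therefore at most $2^N\mu'$ in modulus.

Let $\psi_+(\zeta)=\sum_{j\ge0}\widehat\psi(j)\zeta^j$. The coefficient of $\zeta^\nu$ in $R\psi_+$ is

$$\widehat{\psi R}(\nu)-\sum_{j>\nu}R_j\widehat\psi(\nu-j).$$

Only frequencies of modulus at most $N$ occur in the sum, so this coefficient is at most $2\cdot2^N\mu'$ in modulus. On $|\zeta|\le1/2$ we have $|R|\ge2^{-N}$, and hence $|\psi_+|\le4\cdot4^N\mu'$. Since $\varphi=\varphi_0+2(\psi_+-\widehat\psi(0))$, we get $|\varphi|\le11\cdot4^N\mu'$ there. Letting $\beta\to0$ through regular values proves (3.2).

*Step 3: proof of (3.3).* Let $I=[0,1/24]$ and $D=8N+j$. Let $\mathcal T$ be the Taylor polynomial of $\varphi$ of degree $D$, and write $\|\cdot\|_I$ for the maximum norm on $I$.

By V. Markov's inequality, a polynomial of degree at most $D$ that is bounded by one on $[0,1]$ has coefficients of modulus at most $\mathsf T_D(3)\le6^D$. Thus $\mu\le24^N6^D\|\mathcal T\|_I$. Cauchy's estimates and (3.2) give

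$$\|\varphi-\mathcal T\|_I\le11\cdot4^N\mu\sum_{\nu>D}12^{-\nu}\le96^N2^{-D}\|\mathcal T\|_I\le\tfrac12\|\mathcal T\|_I .$$

Hence $\|\mathcal T\|_I\le2\|\varphi\|_I$. Applying A. Markov's inequality $j$ times on $I$ gives

$$|\varphi^{(j)}(0)|=|\mathcal T^{(j)}(0)|\le(48D^2)^j\|\mathcal T\|_I,$$

which proves (3.3). ∎

## Appendix B. Examples and Verification of Assumptions

### B.1 Elliptic problems in weak form

Let $Au=-\nabla\cdot(a\nabla u)$, with $a$ bounded, measurable and uniformly elliptic, and let $B$ be the trace. By the Lax–Milgram lemma and the trace theorem, $(A,B)$ is an isomorphism from $H^1(\Omega)$ onto $H^{-1}(\Omega)\times H^{1/2}(\partial\Omega)$. The assumptions hold with $X=V=H^1(\Omega)$ and $k=1$.

Equip $H^1_0(\Omega)$ with the Dirichlet inner product, and let $\{\psi_l\}$ be an orthonormal basis of a finite-dimensional subspace, such as a finite element space. The functions $\phi_l=-\Delta\psi_l$ are orthonormal in $Y=H^{-1}(\Omega)$, and

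$$(Av-f,\phi_l)_Y=\int_\Omega a\nabla v\cdot\nabla\psi_l\,dx-\langle f,\psi_l\rangle .$$

For minimizers of the discretized loss, Theorem 5.3(a) is then Céa's estimate

$$\|v-u^*\|_{H^1}\le\kappa\inf_{w\in\mathfrak N}\|w-u^*\|_{H^1}.$$

The constant is independent of the architecture, and no regularity of $u^*$ beyond $H^1$ is needed.

### B.2 Problems in strong form

SZK verify the norm relations for smooth elliptic Dirichlet problems with $X=H^2(\Omega)$, $V=H^{1/2}(\Omega)$ and $L^2$ residuals. They also verify them for advection–reaction problems, with $X=V$ the $L^2$ graph space. The embeddings in Assumption 2.2 hold with $k=2$ and $k=1$, respectively. Their fractional example has an unbounded exterior domain and is not covered here.

## References

- Balabanov, O. and Nouy, A. (2021). Randomized linear algebra for model reduction, Part II: minimal residual methods and dictionary-based approximation. *Adv. Comput. Math.* 47.
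- Berrone, S., Canuto, C. and Pintore, M. (2022). Variational physics informed neural networks: the role of quadratures and test functions. arXiv:2109.02035.
- Bora, A., Jalal, A., Price, E. and Dimakis, A. (2017). Compressed sensing using generative models. *ICML*.
- Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22.
- De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. arXiv:2104.08938.
- Demailly, J.-P. (1992). Singular Hermitian metrics on positive line bundles. *Lecture Notes in Math.* 1507.
- Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
- Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54.
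- Kharazmi, E., Zhang, Z. and Karniadakis, G. E. (2021). hp-VPINNs: variational physics-informed neural networks with domain decomposition. *Comput. Methods Appl. Mech. Engrg.* 374.
- Khovanskii, A. G. (1991). *Fewnomials*. Transl. Math. Monogr. 88, AMS.
- Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. *Lecture Notes in Math.* 2169.
- Liu, X., Mao, T. and Xu, J. (2026). Optimal neural network approximation via empirical least squares with deterministic samples. arXiv:2608.06687.
- Lu, Y., Chen, H., Lu, J., Ying, L. and Blanchet, J. (2022). Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897.
- Marcondes, D. (2026). Random test functions, $H^{-1}$ norm equivalence, and stochastic variational physics-informed neural networks. arXiv:2605.03542.
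- Nazarov, F., Polterovich, L. and Sodin, M. (2005). Sign and area in nodal geometry of Laplace eigenfunctions. *Amer. J. Math.* 127.
- Puy, G., Davies, M. and Gribonval, R. (2017). Recipes for stable linear embeddings from Hilbert spaces to $\mathbb R^m$. *IEEE Trans. Inform. Theory* 63.
- Raissi, M., Perdikaris, P. and Karniadakis, G. E. (2019). Physics-informed neural networks. *J. Comput. Phys.* 378.
- Rojas, S., Maczuga, P., Muñoz-Matute, J., Pardo, D. and Paszyński, M. (2024). Robust variational physics-informed neural networks. arXiv:2308.16910.
- Roytwarf, N. and Yomdin, Y. (1997). Bernstein classes. *Ann. Inst. Fourier* 47.
- Shin, Y., Zhang, Z. and Karniadakis, G. E. (2020). Error estimates of residual minimization using neural networks for linear PDEs. arXiv:2010.08019, revised 2023.
- Srebro, N., Sridharan, K. and Tewari, A. (2010). Optimistic rates for learning with a smooth loss. arXiv:1009.3896.
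- Udomworarat, T., Brevis, I., van der Zee, K. G. and Rojas, S. (2026). Neural network approximation in discrete dual norms with adaptive test spaces. arXiv:2606.20972.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Xu, X., Li, Y. and Huang, Z. (2025). Refined generalization analysis of the Deep Ritz Method and physics-informed neural networks. arXiv:2401.12526.
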